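# A Spectral Threshold for Batch Reinforcement Learning: How Much Must Be Known Before the Data Are Collected

Claude

*Autonomous unpublished manuscript*

## Abstract

With linear action-value functions in dimension $d$, discounted batch reinforcement learning can require exponentially many queries even when an oracle designs the dataset (Zanette, 2021). Finite-horizon problems require only linearly many. We determine how the cost between these extremes depends on what the oracle knows about the transitions. To any finite-state description of this knowledge we attach spectral radii $\rho_p$, and we set $\kappa=\frac12\inf\{p\ge2:\gamma\rho_p<1\}$. For every description and every discount factor $\gamma$, the worst-case query complexity is $d^{\kappa+o(1)}$, both for policy evaluation and for policy optimization. In particular, batch learning matches adaptive learning up to logarithms when $\gamma\rho_2<1$, and it can be polynomially worse when $\gamma\rho_2>1$. A known connectivity graph of spectral radius $\lambda$ gives $\kappa=\max\{1,\frac{\ln\lambda}{2\ln(1/\gamma)}\}$. With $\lambda$ replaced by the number of actions, the same formula governs rollouts in completely unknown dynamics.

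## 1 Introduction

In many applications of reinforcement learning (RL), the data collection plan must be fixed before any result is seen. The data are then used to evaluate a target policy (*off-policy evaluation*, OPE) or to find a near-optimal one (*best policy identification*, BPI). Whoever writes the plan usually knows something about the system, such as which transitions are possible or roughly how likely they are.

**Two extremes.** Zanette (2021) studies such plans through an *oracle* that knows the problem class and chooses the queries. Each query returns the exact reward and transition function, and the relevant action-value function is linear in known features. In finite horizon, one basis of feature vectors per stage solves the problem. In infinite horizon, he constructs classes on which every plan needs exponentially many queries.

**Prior knowledge.** These cases also differ in what the oracle knows. In finite horizon it knows that stage $h$ leads to stage $h+1$. In the hard classes, the next state-action pair may point in a continuum of directions. Most problems lie in between, which raises the following question.

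> **How does the size of the best a priori dataset depend on what is known in advance about the transitions?**

### 1.1 Contributions

We answer with an explicit exponent $\kappa$, computed from the sets of transition laws that the oracle considers possible.

1. For any features, $d^{\kappa+o(1)}$ queries chosen in advance determine the action-value function exactly.
2. For every description of prior knowledge, some problems need $d^{\kappa-o(1)}$ queries, even though all of their policies have linear action values.
3. The benefit of adaptivity has a threshold at $\gamma\rho_2=1$.
4. With $A$ actions and unknown dynamics, the total length of rollouts that must be planned in advance is $d^{\max\{1,\,\ln A/(2\ln(1/\gamma))\}+o(1)}$.

The main technical point is that $\rho_p$ has two meanings. It controls how much an unknown transition can expand a well-chosen $L_p$ norm, which gives the upper bound. It also measures how many destinations an adversary can steer the process toward, which gives the lower bound.

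### 1.2 Literature

The closest work is Zanette (2021), whose protocol we use. Johnson et al. (2024) extend it to several batches and show that $\Omega(\log\log d)$ batches can be necessary for a polynomial number of queries. Lower bounds for a *given* data distribution appear in Wang, Foster and Kakade (2021), Amortila et al. (2020), and Chen, Scherrer and Bartlett (2021). Perdomo et al. (2022) characterize when a given distribution suffices for linear estimators. Tkachuk et al. (2024) give polynomial bounds for trajectory data under concentrability and all-policy realizability. Our upper bounds assume neither.

For $p=2$, the inequality behind our design is related to the low-shift condition of Chen, Scherrer and Bartlett (2021) and to the stability conditions for Q-learning of Melo et al. (2008) and Chen et al. (2019). Those works assume that the data satisfy such a condition. We ask how small a dataset can be while satisfying it for all instances at once. For deterministic dynamics with $A$ actions, expanding a search tree from each point of an optimal design costs about $d^{1+\ln A/(2\ln(1/\gamma))}$ queries. Our results show that this exponent is not optimal. We know of no earlier matching bounds between the two extremes.

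Several tools are borrowed:

- We use the block version, due to Manoj and Ovsiankin (2025), of the $L_p$ sampling theorem of Bourgain et al. (1989).
- Our matrices are Markov analogues of the function of Gallager (1965). Lemma 3 is a Markov analogue of known results on coding above capacity (Arimoto, 1973; Dueck and Körner, 1979).
- Nearly orthogonal features on a tree appear in Du et al. (2020). Combining such features with termination probabilities to get exact realizability appears in Weisz et al. (2021) and Wang, Wang and Kakade (2021).
- The hidden reward competing with a safe action comes from Zanette (2021).

## 2 Preliminaries

An MDP $M$ has finite, arbitrarily large state and action sets, rewards $r_M\in[-1,1]$, transitions $T_M$, and discount factor $\gamma\in(0,1)$. It may enter a terminal state with zero reward and zero features. Let $X$ be the set of non-terminal state-action pairs. Target and output policies are deterministic.

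An *instance* is a pair $I=(M,\pi_I)$. For OPE, $\pi_I$ is the target policy. For BPI, it is an optimal policy of $M$. Let $Q_I$ be its action-value function, and let
$$P_I\big(x,(s',a')\big)=T_M(s'\mid x)\,\mathbf 1\{a'=\pi_I(s')\}$$
be its substochastic kernel on $X$. A *problem* is a set of instances sharing $X$, $\gamma$ and a start state $s^\star$.

**Assumption 1 (Realizability).** There is a known map $\phi:X\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that every instance has $Q_I=\phi^\top\theta_I$ with $\|\theta_I\|_2\le1$.

This assumption holds throughout, and $d\ge2$. We write $f_\theta=\phi^\top\theta$, $\mu f=\sum_x\mu(x)f(x)$, and $\operatorname{sr}(\cdot)$ for the spectral radius. For $p\ge2$ we put $q=p/(p-1)$.

## 3 Batch Reinforcement Learning with Prior Knowledge

### 3.1 Protocol and evaluation criterion

The oracle knows the problem but not the instance. It chooses at most $n$ pairs in $X$, possibly at random. These are *policy-free queries*. The batch algorithm receives $r_M(x)$ and $T_M(\cdot\mid x)$ at each chosen pair. For OPE it then also receives the target policy.

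The learner is *$(\epsilon,\delta)$-sound* if, on every instance, its error is below $\epsilon$ with probability above $1-\delta$. The error is $\max_a|\widehat Q-Q_I|(s^\star,a)$ for OPE and the suboptimality at $s^\star$ for BPI. The *query complexity* is the least $n$ that permits $(1/4,1/3)$-soundness.

### 3.2 Describing prior knowledge

**Definition 1.** An *uncertainty model* is a finite set $Z$ of types together with, for each $z\in Z$, a nonempty set $\mathcal P(z)$ of sub-probability vectors on $Z$.

A problem *conforms* to the model if there are a type map $\zeta:X\to Z$ and a partial successor map $(x,y)\mapsto x\cdot y\in X$, with $\zeta(x\cdot y)=y$, for which the following holds. For every instance $I$ and pair $x$, the law $P_I(x,\cdot)$ is supported on the successors of $x$, and some $P\in\mathcal P(\zeta(x))$ satisfies $P_I(x,x\cdot y)\le P(y)$ for all $y$.

Thus the oracle knows the possible laws of the next type. The state may carry extra memory, and episodes may end early. Every problem conforms to its own model, given by $Z=X$ and $\mathcal P(x)=\{P_I(x,\cdot):I\text{ an instance}\}$.

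**Definition 2.** For each $z$ choose a finitely supported prior $\nu_z$ on $\mathcal P(z)$, and set
$$G_\nu(z,y)=\big(\mathbb E_{P\sim\nu_z}P(y)^q\big)^{1/q},\qquad \rho_p=\sup_\nu\operatorname{sr}(G_\nu),\qquad \kappa=\tfrac12\inf\{p\ge2:\gamma\rho_p<1\}.$$

The entries of $G_\nu$, and hence $\rho_p$, are nonincreasing in $p$. By Hölder's inequality the row sums are at most $|Z|^{1/p}$, so $\kappa$ is finite.

### 3.3 Examples

**Finite horizon.** If the types are stages, every $G_\nu$ is nilpotent. Hence $\kappa=1$.

**A connectivity graph.** Let $\mathcal P(z)$ consist of all laws on the out-neighbors of $z$ in a directed graph with adjacency matrix $E$, and let $\lambda=\operatorname{sr}(E)$. For $v\ge0$, Hölder's inequality gives $G_\nu v^{1/p}\le(Ev)^{1/p}$ entrywise. Equality holds when $\nu_z$ picks the point mass at the neighbor $y$ with probability proportional to $v(y)$.

Apply the inequality to positive vectors with $Ev\le(\lambda+\eta)v$, for arbitrarily small $\eta$, and the equality to a Perron vector. This gives
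$$\rho_p=\lambda^{1/p},\qquad \kappa=\max\Big\{1,\frac{\ln\lambda}{2\ln(1/\gamma)}\Big\}.$$
The same values hold if only point masses are allowed. The threshold $\lambda\gamma^2=1$ has the form of the Kesten–Stigum threshold for broadcasting on trees.

**Imprecise probabilities.** Let $Z=\{0,1\}$ and $\mathcal P(z)=\{(\frac12+t,\frac12-t):|t|\le\eta\}$. By Cauchy–Schwarz, $\rho_2\le\sqrt{1+4\eta^2}$, with equality for the uniform prior on $t=\pm\eta$. The threshold is therefore $\eta=\sqrt{1-\gamma^2}/(2\gamma)$.

## 4 Intuition

Suppose that two instances generate the same dataset. Their difference must be small at each query compared with its values one step later.

**Lemma 1.** Let $I$ and $J$ have the same reward and transition function at $x$ and, for OPE, the same target policy. Then $f=Q_I-Q_J$ satisfies
$$|f(x)|\le\gamma\max\{P_I|f|(x),\;P_J|f|(x)\}.$$

*Proof.* Subtracting the Bellman equations gives
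$$f(x)=\gamma\,\mathbb E_{s'}\big[Q_I(s',\pi_I(s'))-Q_J(s',\pi_J(s'))\big].$$
For OPE this equals $\gamma P_If(x)$. For BPI each policy is greedy for its own values, so it lies between $\gamma P_Jf(x)$ and $\gamma P_If(x)$. ∎

**The oracle's side.** A query at the maximum of $|f|$ would force $f=0$. Covering all possible maxima is expensive, and this is the source of Zanette's bound. The oracle can instead control an $L_p$ norm of $f$, which takes about $d^{p/2}$ points. One transition may expand that norm by a factor $\rho_p$, so the argument works when $\gamma\rho_p<1$.

**The adversary's side.** In $b$ steps, the adversary can steer toward any one of $L$ destinations with success probability $\xi$, where $L^{1/p}\xi\approx\rho_p^b$. A reward hidden at the destination contributes $\gamma^b\xi$ to the value at the origin. Nearly orthogonal features can represent contributions as small as about $d^{-1/2}$. At the critical $p$, this leaves $L\approx(\gamma^b\xi)^{-p}\approx d^{p/2}$ places to hide the reward.

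## 5 Matching Upper and Lower Bounds

### 5.1 Policy-free queries

**Theorem 1 (Upper bound).** Let an OPE or BPI problem conform to an uncertainty model, and let $p\ge2$ satisfy $\Delta:=1-\gamma\rho_p>0$. Then a fixed set of
$$O_p\big(\Delta^{-2}d^{p/2}\log^3(d/\Delta)\big)$$
queries determines $Q_I$ exactly on every instance. If $p$ is an even integer, $\binom{d+p-1}{p}$ queries also suffice.

The hidden constant depends only on $p$. The second bound shows that any family of finite problems requiring $e^{\Omega(d)}$ queries must have $\kappa=\Omega(d)$.

**Theorem 2 (Lower bound).** Fix any uncertainty model and any $\gamma\in(0,1)$. As $d\to\infty$, there are conforming OPE and BPI problems with query complexity at least $d^{\kappa-o(1)}$. In these problems the action-value function of every policy is linear in $\phi$.

Together, the theorems show that the worst-case query complexity over conforming problems is $d^{\kappa+o(1)}$.

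### 5.2 Rollouts in unknown dynamics

Now let the oracle choose, in advance and possibly at random, some starting pairs, rollout lengths and behavior policies. The behavior policies may be stochastic. Exact feedback is given only at the pairs actually visited, and the cost is the total prescribed length.

**Theorem 3 (Rollouts).** Fix $A\ge2$ and $\gamma$. Consider problems in which every state that a transition can enter has at most $A$ actions.

1. Let $p\ge2$ satisfy $\gamma^pA<1$, and let $\delta\le1/2$. Uniformly random rollouts of total length $O(d^{p/2}\log^2d\,\log(1/\delta))$ determine $Q_I$ with probability at least $1-\delta$. The plan uses only the features, $p$, $A$ and $\gamma$.
2. Some such OPE and BPI problems require total length $d^{\max\{1,\,\ln A/(2\ln(1/\gamma))\}-o(1)}$ for $(1/4,1/3)$-soundness.

### 5.3 Sampled feedback

The bounds remain polynomial when each query returns only a reward and one sampled next state.

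**Theorem 4 (Sampled transitions).** Fix an uncertainty model, $\gamma$, and $p\ge2$ with $\gamma\rho_p<1$. Every conforming problem has an $(\epsilon,\delta)$-sound learner that uses $\widetilde O(d^{p/2+2}/\epsilon^2)$ sampled transitions at pairs chosen in advance.

Here the constants may depend on the model, $p$ and $\gamma$. Theorems 3 and 4 are proved in the appendices.

## 6 Separation with Online Learning

An *adaptive* learner sees each answer before choosing its next query.

**Corollary 1.** If $\gamma\rho_2<1$, every conforming problem is solved by $\widetilde O(d)$ batch queries, and some require $\Omega(d)$ queries even adaptively. If $\gamma\rho_2>1$, then $\kappa>1$, and some conforming problems need $d^{\kappa-o(1)}$ batch queries but at most $d$ adaptive ones.

*Proof.* The first claim follows from Theorem 1 and the bandit at the end of Section 7.5. If $\gamma\rho_2>1$, some prior has $\gamma\operatorname{sr}(G_\nu)>1$ at $p=2$. By continuity this persists for slightly larger $p$, so $\kappa>1$.

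In the problems of Theorem 2, every state that can be entered has one action. A query at $x$ therefore reveals $P_I(x,\cdot)$. Let $V$ be the space of $\theta$ such that $f_\theta(x)=\gamma P_If_\theta(x)$ at all queries made so far. If some $\theta\in V$ has $f_\theta\ne0$, query a maximizer of $|f_\theta|$. The new equation fails for $\theta$, so $\dim V$ drops. After at most $d$ queries, the observed Bellman equations determine $Q_I$. ∎

Johnson et al. (2024) give a $d$-query adaptive bound of this kind for features that fill the ball.

## 7 Proofs of Theorem 1 and Theorem 2

### 7.1 Proof of Theorem 1 (upper bound)

Call a nonnegative matrix $U$ on $Z$ a *majorant* if $(P|f|)^p\le U|f|^p(z)$ for all $z$, all $P\in\mathcal P(z)$ and all $f$.

**Lemma 2.** For every $r>\rho_p$ there is a majorant with $\operatorname{sr}(U)<r^p$.

*Proof.* Let $K_z$ be the closed convex hull of the vectors $(P(y)^q)_y$ with $P\in\mathcal P(z)$. The matrices $G(z,y)=g_z(y)^{1/q}$ with $g_z\in K_z$ form a compact set. By continuity, each has spectral radius at most $\rho_p$.

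Choose $G$ to maximize the sum of the entries of $s=(\mathrm{Id}-G/r)^{-1}\mathbf 1$. Then $s\ge\mathbf 1$ and $a:=Gs=r(s-\mathbf 1)$.

Each $g_z$ maximizes $\sum_ys(y)g(y)^{1/q}$ over $g\in K_z$, by the usual policy improvement argument. Indeed, improving one row would give a matrix $G'$ with
$$s'-s=(\mathrm{Id}-G'/r)^{-1}(G'-G)s/r,$$
which is nonnegative and nonzero.

Fix $P\in\mathcal P(z)$ and move $g_z$ toward $(P(y)^q)_y$. If $P(y)>0=g_z(y)$ for some $y$, the directional derivative is $+\infty$, which is impossible. The derivative is therefore finite and nonpositive, which means
$$\sum_{y:\,G(z,y)>0}s(y)P(y)^qG(z,y)^{1-q}\le a(z).$$
Hölder's inequality now gives
$$(P|f|)^p\le a(z)^{p-1}\sum_yG(z,y)s(y)^{1-p}|f(y)|^p.$$
So $U(z,y)=a(z)^{p-1}G(z,y)s(y)^{1-p}$ is a majorant. Since $Us^p=a^p<r^ps^p$ entrywise, $\operatorname{sr}(U)<r^p$. ∎

**A contracting measure.** Take $r=(1-\Delta/2)/\gamma$. Transfer $U$ to $X$ by setting $\bar U(x,x\cdot y)=U(\zeta(x),y)$, with zeros elsewhere. By Definition 1,
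$$(P_I|f|)^p\le\bar U|f|^p\quad\text{for every instance } I \text{ and every } f.\tag{1}$$
Also $\bar U^t\mathbf 1(x)\le U^t\mathbf 1(\zeta(x))$. Hence, for any probability measure $\mu_0$ on $X$, the series
$$\mu=\sum_{t\ge0}r^{-pt}\mu_0\bar U^t$$
converges, and its mass is bounded in terms of $U$, $p$ and $r$ only. It satisfies $\mu\ge\mu_0$ and $\mu\bar U\le r^p\mu$. Here we take $\mu_0$ uniform.

**Reducing the support.** We use Theorem 1 of Manoj and Ovsiankin (2025), with all inner norms equal to $\ell_p$:

> Let $p\ge2$ and $\varepsilon\in(0,1)$, and let $B_1,\dots,B_m$ be matrices with $n$ columns. There are weights $c_i\ge0$, of which $O_p(\varepsilon^{-2}n^{p/2}\log^2n\,\log(n/\varepsilon))$ are nonzero, such that $\sum_ic_i\|B_iv\|_p^p$ is within a factor $1\pm\varepsilon$ of $\sum_i\|B_iv\|_p^p$ for all $v$.

Take $n=2d+1$ and $\varepsilon=\Delta/4$. For each $x$ choose $B_x$ so that
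$$\|B_x(\theta,\theta',t)\|_p^p=\mu(x)\big(|f_\theta(x)|^p+\bar U|f_{\theta'}|^p(x)+|t|^p\big).$$
Put $\omega(x)=c_x\mu(x)$. Testing the three groups of coordinates separately gives, for every linear $f$,
$$\omega|f|^p\ge(1-\varepsilon)\mu|f|^p,\qquad \omega\bar U|f|^p\le(1+\varepsilon)r^p\mu|f|^p,\qquad \omega(X)\le2\mu(X).\tag{2}$$

**Identification.** The oracle queries the support of $\omega$. The algorithm picks any instance $J$ consistent with its input. For $f=Q_I-Q_J$, Lemma 1 and (1) give $|f|^p\le\gamma^p\bar U|f|^p$ at every query. By (2),
$$(1-\varepsilon)\mu|f|^p\le(1+\varepsilon)(1-2\varepsilon)^p\mu|f|^p.$$
Since $(1+\varepsilon)(1-2\varepsilon)^p<1-\varepsilon$ and $\mu$ has full support, $f=0$.

For even $p$, each $H_x(\theta)=f_\theta(x)^p-\gamma^p\bar Uf_\theta^p(x)$ is a homogeneous polynomial of degree $p$. The sum $\sum_x\mu(x)H_x(\theta)$ is positive whenever $f_\theta\ne0$. By Carathéodory's theorem for cones, this sum is a nonnegative combination of at most $\binom{d+p-1}{p}$ of the $H_x$. Query those pairs. At each of them $H_x(\theta_I-\theta_J)\le0$, so again $f=0$. ∎

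### 7.2 Steering toward many destinations

A *schedule* of length $b$ specifies a law $P_{t,z}\in\mathcal P(z)$ for each time $t<b$ and type $z$. It generates a random walk on $Z$, which may terminate early.

**Lemma 3.** Let $0<r<\rho_p$. There are a type $z_0$, integers $b,L\ge1$, a number $\xi\in(0,1]$, and disjoint sets $D_1,\dots,D_L$ of walks of length $b$ from $z_0$ to $z_0$, such that:

- for each $\ell$, some schedule produces a walk in $D_\ell$ with probability at least $\xi$;
- $L^{1/p}\xi\ge r^b$.

*Proof.* Fix priors such that $G=G_\nu$ has $\operatorname{sr}(G)>r$. Let $c\ge1$ be an integer such that all their atoms have mass at least $2^{-c}$, and put $J=cb$.

Draw a schedule by sampling every $P_{t,z}\sim\nu_z$ independently. For a walk $\mathbf z=(z_0,\dots,z_b)$, let $Y(\mathbf z)=\prod_tP_{t,z_t}(z_{t+1})$ be its probability under this schedule. By independence,
$$\|Y(\mathbf z)\|_q=\prod_tG(z_t,z_{t+1}).$$

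Fix $\mathbf z$ and let $Y^*(u)=\max\{t:\Pr(Y\ge t)\ge u\}$. This function is nonincreasing. It is constant on $(0,2^{-J}]$, because every value of $Y$ has probability at least $2^{-J}$. Thus
$$\|Y\|_q^q=\int_0^1Y^*(u)^q\,du\le2\sum_{j=1}^J2^{-j}Y^*(2^{-j})^q.$$
The maximum of $2^j$ independent copies of $Y$ is at least $Y^*(2^{-j})$ with probability at least $1/2$. Therefore
$$\|Y(\mathbf z)\|_q\le4\sum_{j=1}^J2^{-j/q}\,\mathbb E\max_{\ell\le2^j}Y_\ell(\mathbf z),$$
where $Y_1,Y_2,\dots$ come from independent schedules.

Sum this over all walks from $z_0$ to $z_0$. For some $j$ and some $2^j$ schedules,
$$\sum_{\mathbf z}\max_{\ell\le2^j}Y_\ell(\mathbf z)\ge2^{j/q}\,\frac{G^b(z_0,z_0)}{4J}.$$
Assign each walk to a schedule attaining the maximum. Let $\xi_1\ge\xi_2\ge\cdots$ be the probabilities with which the schedules produce their assigned walks. The left side equals $\sum_\ell\xi_\ell$. Hölder's inequality and the bound $\sum_{\ell\le2^J}1/\ell\le1+J$ give
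$$\Big(\frac{G^b(z_0,z_0)}{4J}\Big)^p\le\sum_\ell\xi_\ell^p\le(1+J)\max_\ell\ell\,\xi_\ell^p.$$
Let $L$ attain the last maximum, put $\xi=\xi_L$, and keep the first $L$ schedules.

Finally, $\limsup_b(\operatorname{tr}G^b)^{1/b}=\operatorname{sr}(G)>r$, while $J=O(b)$. So some choice of $b$ and $z_0$ gives $L^{1/p}\xi\ge r^b$. ∎

### 7.3 Setup: state space and feature extractor

Assume $\kappa>1$, and fix $2\le p<2\kappa$ and $\beta\in(\gamma^2,\gamma)$. Then $\rho_p\ge1/\gamma$, so Lemma 3 applies with $r=\beta/\gamma^2>1$. In particular $L\ge2$.

If some $\mathcal P(z)$ is infinite, replace it by a finite subset containing the laws used by the schedules. All these objects now stay fixed while an integer $k$ grows.

**Nodes.** An *internal node* is a pair $(u,\mathbf z)$, where $u$ is a word over $[L]$ of length below $k$ and $\mathbf z$ is a walk from $z_0$ of length below $b$. Its type is the last entry of $\mathbf z$. The *leaves* are the words $v\in[L]^k$, and they have type $z_0$. We identify a shorter word $u$ with $(u,(z_0))$, and write $o$ for the empty word.

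**Successors.** Write $\mathbf zy$ for the walk $\mathbf z$ extended by $y$.

- If $\mathbf zy$ has length below $b$, then $(u,\mathbf z)\cdot y=(u,\mathbf zy)$.
- If $\mathbf zy\in D_\ell$, then $(u,\mathbf z)\cdot y=u\ell$.
- Every leaf restarts the process: $v\cdot y=o\cdot y$.

All other successors are undefined. Omitting undefined terms, put
$$\mathcal TF(x)=\max_{P\in\mathcal P(\zeta(x))}\sum_yP(y)F(x\cdot y).$$

**An ideal value function.** Nonnegative values on the leaves extend to the internal nodes by backward induction, using $F=\beta\mathcal TF$. Let $h\le1$ be the extension of the constant $1$. Put $\tau=(\beta^b\xi)^k$. For a leaf $w$, let $F_w$ be the extension of $v\mapsto\tau+\mathbf 1\{v=w\}$.

Monotonicity and homogeneity of $\mathcal T$ give $\tau h\le F_w\le(1+\tau)h$. Moreover, $F_w=\tau h$ except at $w$ and at nodes $(u,\mathbf z)$ with $u$ a prefix of $w$. Let $S$ be the number of these exceptional nodes, so $2\le S=O(k)$.

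Following the schedules $w_1,\dots,w_k$ from $o$ reaches $w$ after $kb$ steps with probability at least $\xi^k$. Hence $F_w(o)\ge\tau$. For every leaf $v\ne w$ this gives $F_w(v)=\tau\le F_w(o)=\beta\mathcal TF_w(v)$. Consequently
$$F_w(x)\le\beta\mathcal TF_w(x)\qquad\text{for all }x\ne w.\tag{3}$$

Now add $9S$ to $F_w(w)$ and leave all other values unchanged. This preserves (3). We can write
$$F_w=h\,(\tau+c_w),\qquad c_w\ge0,\qquad\sum_xc_w(x)\le10S,\qquad c_w(w)\ge9S,$$
taking $c_w=0$ wherever $h=0$.

**Features.** Let $\eta\in(0,1)$ solve $\beta(1+\eta)=\gamma(1-\eta)$. Choose unit vectors $g_x\in\mathbb R^{d-2}$, one per node, with
$$|g_x^\top g_{x'}|\le\frac{\eta\tau}{10S}\qquad(x\ne x').$$
There are $e^{O(k)}$ nodes. By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this once
$$d\ge Ck^3\tau^{-2},\tag{4}$$
where $C$ does not depend on $k$. Define
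$$\phi(x)=\frac{h(x)}{\sqrt2}\,(1,g_x,0),\qquad\theta_w=\frac1{11S}\Big(\tau,\sum_xc_w(x)g_x,0\Big),\qquad f_w=\phi^\top\theta_w.$$
Then $\|\phi\|_2\le1$ and $\|\theta_w\|_2\le21/22$.

The cross terms contribute at most $\eta\tau h\le\eta F_w$ in absolute value to $11\sqrt2S\,f_w$. Therefore
$$(1-\eta)F_w\le11\sqrt2\,S\,f_w\le(1+\eta)F_w.$$
Combining this with (3), and evaluating directly at $w$, we obtain
$$0\le f_w(x)\le\gamma\mathcal Tf_w(x)\quad(x\ne w),\qquad f_w(w)\ge\frac9{11\sqrt2}>\frac12.\tag{5}$$

### 7.4 Setup: MDP-specific rewards and transitions

The instances $M_{w,\sigma}$ are indexed by a leaf $w$ and a bit $\sigma\in\{0,1\}$. Each node is a state with one action.

**Transitions.** For $x\ne w$, let $\chi_w(x)=f_w(x)/(\gamma\mathcal Tf_w(x))$, with $0/0=0$. This lies in $[0,1]$ by (5). Let $\chi_w(w)=0$. From $x$ the process moves to $x\cdot y$ with probability $\chi_w(x)P(y)$, where $P$ attains the maximum in $\mathcal Tf_w(x)$. Otherwise it terminates. The transitions do not depend on $\sigma$.

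**Rewards.** The reward is $\sigma f_w(w)$ at $w$ and zero at every other node.

**Start state.** For each leaf $v$, the state $s^\star$ has an action $a_v$ that copies the type, feature, reward and transitions of $v$. It also has a *safe action* of type $z_0$, which has feature $(0,0,1)$, pays $1/4$ and terminates. No transition enters $s^\star$. For OPE, fix any one target policy.

This problem conforms to the model by construction.

### 7.5 Proof of Theorem 2 (lower bound)

**Realizability.** By the choice of $\chi_w$, the function $\sigma f_w$ solves the Bellman equation at every node. Every policy therefore has action-value function $\phi^\top(\sigma\theta_w+(0,0,1/4))$, and this parameter has norm below one.

**The bit stays hidden.** Say that a query *probes* the leaf $v$ if it is made at $v$ or at $(s^\star,a_v)$. If $n\le L^k/3$, some leaf $w$ is left unprobed with probability at least $2/3$. On that event, $M_{w,0}$ and $M_{w,1}$ give the algorithm identical inputs.

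No answer has error below $1/4$ on both instances. For OPE, their values at $(s^\star,a_w)$ differ by more than $1/2$. For BPI, the safe action loses more than $1/4$ on $M_{w,1}$, and every other action loses $1/4$ on $M_{w,0}$. The learner thus fails with probability at least $1/3$ on one of them. So the query complexity exceeds $L^k/3$.

**The exponent.** Take the largest $k$ allowed by (4). Lemma 3 gives
$$\ln\frac1{\beta^b\xi}\le\frac{\ln L}p+2b\ln\frac\gamma\beta,\qquad \frac{\ln L}{p}\ge b\ln\frac\beta{\gamma^2}.$$
It follows that
$$\lim_{d\to\infty}\frac{\ln L^k}{\ln d}=\frac{\ln L}{2\ln(1/(\beta^b\xi))}\ge\frac p2\Big(1+\frac{2\ln(\gamma/\beta)}{\ln(\beta/\gamma^2)}\Big)^{-1}.$$
Letting $\beta\uparrow\gamma$ and $p\uparrow2\kappa$ proves the theorem for $\kappa>1$.

**The case $\kappa=1$.** Use a bandit at $s^\star$ in which every action terminates. It has the safe action and $d-1$ other actions with orthonormal features. Action $w$ pays $\sigma/2$ and the rest pay zero. This bandit conforms to every model, and the same argument gives $n>(d-1)/3$. The bound also holds for adaptive learners, because all answers are independent of $(w,\sigma)$ until $w$ is queried. ∎

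## 8 Discussion

For any fixed finite-state description of prior knowledge, the cost of collecting data in advance is polynomial in $d$, and its degree is set by the equation $\gamma\rho_p=1$. Finite-horizon problems are the case $\rho_p=0$. Exponential lower bounds require the critical order $p$ to grow at least linearly with the dimension.

The construction also isolates the role of bootstrapping. Without the restart at the leaves, it is a finite-horizon problem with exponent one. The restart lets each leaf support its small value with future value instead of reward, so that only one reward distinguishes the instances.

The exponent is a worst case over features and over the memory allowed by Definition 1, so a particular problem may be easier. The results concern information only, and we do not claim that a consistent instance can be found efficiently.

## References

- P. Amortila, N. Jiang, T. Xie (2020). A variant of the Wang–Foster–Kakade lower bound for the discounted setting. arXiv:2011.01075.
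- S. Arimoto (1973). On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inf. Theory*.
- J. Bourgain, J. Lindenstrauss, V. Milman (1989). Approximation of zonoids by zonotopes. *Acta Math.*
- L. Chen, B. Scherrer, P. Bartlett (2021). Infinite-horizon offline reinforcement learning with linear function approximation: curse of dimensionality and algorithm. arXiv:2103.09847.
- Z. Chen, S. Zhang, T. Doan, J.-P. Clarke, S. Maguluri (2019). Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning. arXiv:1905.11425.
- S. Du, S. Kakade, R. Wang, L. Yang (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- G. Dueck, J. Körner (1979). Reliability function of a discrete memoryless channel at rates above capacity. *IEEE Trans. Inf. Theory*.
- R. Gallager (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*.
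- E. Johnson, C. Pike-Burke, P. Rebeschini (2024). Sample-efficiency in multi-batch reinforcement learning: the need for dimension-dependent adaptivity. *ICLR*.
- J. Kiefer, J. Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- J. Langford, J. Shawe-Taylor (2002). PAC-Bayes and margins. *NeurIPS*.
- N. Manoj, M. Ovsiankin (2025). The change-of-measure method, block Lewis weights, and approximating matrix block norms. *SODA*; arXiv:2311.10013.
- F. Melo, S. Meyn, M. I. Ribeiro (2008). An analysis of reinforcement learning with function approximation. *ICML*.
- J. Perdomo, A. Krishnamurthy, P. Bartlett, S. Kakade (2022). A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.
- V. Tkachuk, G. Weisz, Cs. Szepesvári (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809.
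- R. Wang, D. Foster, S. Kakade (2021). What are the statistical limits of offline RL with linear function approximation? *ICLR*.
- Y. Wang, R. Wang, S. Kakade (2021). An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. *NeurIPS*.
- G. Weisz, P. Amortila, Cs. Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- A. Zanette (2021). Exponential lower bounds for batch reinforcement learning: batch RL can be exponentially harder than online RL. *ICML*; arXiv:2012.08005.

## Appendix A. Proof of Theorem 3

### A.1 A sampling lemma

When the dynamics are unknown, the oracle cannot compute the weights of Section 7.1. We therefore need a bound for unweighted samples. Its proof applies the Gaussian smoothing of Langford and Shawe-Taylor (2002) at every scale.

**Lemma 4.** Fix $p\ge2$ and $\varepsilon\in(0,1)$, and let $R\ge2$. Let $N$ be a random seminorm. Suppose that each realization has the form $N(\theta)=(\mathbb E_V|V^\top\theta|^p)^{1/p}$ for some random vector $V$ with $\|V\|_2\le1$. Let $\widehat{\mathbb E}$ denote the average over $m\ge C(p,\varepsilon)R^p\log^2R$ independent copies of $N$.

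With probability at least $0.9$, the following holds for all $\|\theta\|_2\le R$: each of $\mathbb EN(\theta)^p$ and $\widehat{\mathbb E}N(\theta)^p$ is at most $1+\varepsilon$ times the other, plus $\varepsilon$.

*Proof.* Let $\eta\in(0,1/2)$ and $\delta_0=\eta R^{-p}$. For a standard Gaussian vector $g$ and $j\ge p$, Jensen's inequality gives $\mathbb E_gN(g)^j\le j^{j/2}$. By Markov's inequality, there is $K=O(\sqrt{p+\ln(1/\delta_0)})$ such that $\Pr_g(N(g)>K)\le\delta_0$ for every realization of $N$.

Write $\Psi(\theta,t)=\Pr(N(\theta)>t)$, and let $\widehat\Psi$ be its empirical version. For fixed $(\theta,t)$, the Bernoulli moment generating function shows that
$$\exp\big(m[\eta\widehat\Psi-(e^\eta-1)\Psi]\big)+\exp\big(m[(1-e^{-\eta})\Psi-\eta\widehat\Psi]\big)$$
has expectation at most $2$.

Let $\Gamma_{\theta,t}$ be the Gaussian law with mean $\theta$ and covariance $(\eta t/K)^2\mathrm{Id}$. Let $W_t$ be the integral of the last display over its parameter, under $\Gamma_{0,t}$. Then $\mathbb EW_t\le2$. For $\|\theta\|_2\le R$ we also have $\mathrm{KL}(\Gamma_{\theta,t}\|\Gamma_{0,t})\le R^2K^2/(2\eta^2t^2)$.

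Let $(\Psi_1,\Psi_2)$ be $(\Psi,\widehat\Psi)$ in either order. The Donsker–Varadhan inequality and $\ln W_t\le W_t$ give, for all such $\theta$,
$$\int\Psi_1(\cdot,t)\,d\Gamma_{\theta,t}\le(1+\eta)\int\Psi_2(\cdot,t)\,d\Gamma_{\theta,t}+\frac{R^2K^2}{\eta^3t^2m}+\frac{2W_t}{\eta m}.$$
By the triangle inequality, $\int\Psi_i(\cdot,t)\,d\Gamma_{\theta,t}$ lies between $\Psi_i(\theta,(1+\eta)t)-\delta_0$ and $\Psi_i(\theta,(1-\eta)t)+\delta_0$.

Multiply by $pt^{p-1}$ and integrate over $[\eta,R]$. By Markov's inequality, $\int_\eta^Rpt^{p-1}W_t\,dt\le20R^p$ with probability at least $0.9$, and this event does not depend on $\theta$. Let $E_i$ be the $p$-th moment associated with $\Psi_i(\theta,\cdot)$. Since $N(\theta)\le R$ and $\int_\eta^Rt^{p-3}dt\le R^{p-2}\ln(R/\eta)$,
$$\frac{E_1}{(1+\eta)^p}-\eta^p\le\frac{1+\eta}{(1-\eta)^p}E_2+3\eta+\frac{pR^pK^2\ln(R/\eta)}{\eta^3m}+\frac{40R^p}{\eta m}.$$
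Choose $\eta$ small in terms of $p$ and $\varepsilon$, and then choose $C$ large. ∎

### A.2 Upper bound

Restrict to the span of the features. By the theorem of Kiefer and Wolfowitz (1960), there are a probability measure $\mu_0$ on $X$ and a linear change of coordinates after which $\|\phi\|_2\le1$ and $\mathbb E_{\mu_0}\phi\phi^\top=\mathrm{Id}/d$.

Choose $\alpha\in(0,1)$ with $\gamma^pA<1-\alpha$. Each rollout starts from $\mu_0$, takes uniformly random actions, and is assigned $t$ transitions with probability $\alpha(1-\alpha)^t$. Let $\Pi$ be the kernel of the uniform policy in the true MDP, including the terminal state. The last pair of a rollout has law $\mu=\alpha\sum_t(1-\alpha)^t\mu_0\Pi^t$. Hence
$$\mu\ge\alpha\mu_0,\qquad\mu\Pi\le\frac{\mu}{1-\alpha}.$$

Take $m$ rollouts as in Lemma 4, with $R=2\alpha^{-1/p}\sqrt d$. Apply the lemma to the seminorms $|f_\theta(x)|$ and $(\Pi|f_\theta|^p(x))^{1/p}$, where $x\sim\mu$. Both conclusions hold with probability at least $0.8$. We work on this event.

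Suppose that a consistent instance $J$ has $Q_J\ne Q_I$. Rescale their difference $f=f_\theta$ so that $\mu|f|^p=1$. Then $1\ge\alpha(\|\theta\|_2^2/d)^{p/2}$, so $\|\theta\|_2\le R$.

At each observed $x$, both $P_I(x,\cdot)$ and $P_J(x,\cdot)$ are at most $A\,\Pi(x,\cdot)$. Lemma 1 and Jensen's inequality give $|f(x)|^p\le\gamma^pA\,\Pi|f|^p(x)$. Averaging over the last pairs of the rollouts yields
$$1\le(1+\varepsilon)\gamma^pA\Big(\frac{1+\varepsilon}{1-\alpha}+\varepsilon\Big)+\varepsilon.$$
This is false for a small enough constant $\varepsilon$.

The total length exceeds $10m/\alpha$ with probability at most $0.1$, in which case the oracle discards the plan. One plan therefore succeeds with probability at least $0.7$. Additional data can only remove consistent instances, so the union of $O(\log(1/\delta))$ independent plans proves the claim. ∎

### A.3 Lower bound

If the claimed exponent is one, use the bandit of Section 7.5. Otherwise, apply Sections 7.3 and 7.4 to $Z=[A]$, with each $\mathcal P(z)$ the set of point masses. By Section 3.3, $\kappa$ is the claimed exponent. Here $\mathcal Tf_w(x)=\max_yf_w(x\cdot y)$, where undefined successors have value zero.

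We now let the policy choose the successor. Give every node $x$ the actions $y\in[A]$. The pair $(x,y)$ has the feature and reward of the node $x\cdot y$. It leads to $x\cdot y$ with probability $\chi_w(x\cdot y)$ and otherwise terminates. If $x\cdot y$ is undefined, the pair has zero feature and reward and terminates. Likewise, $(s^\star,a_v)$ has the feature and reward of $v$ and leads to $v$ with probability $\chi_w(v)$. The safe action is unchanged.

The function $Q(x,y)=\sigma f_w(x\cdot y)$ satisfies the Bellman optimality equation. It is also the action-value function of a policy $\pi_w$ that is greedy for $f_w$. We use $\pi_w$ as the target policy for both values of $\sigma$. Thus Assumption 1 holds for both tasks.

Until termination, the dynamics are deterministic and identical in all instances. Draw the oracle's randomness and all behavior actions in advance, as if no rollout terminated. This fixes a set of at most $n$ pairs, independent of $(w,\sigma)$, that contains every visited pair. Each pair carries the reward of at most one leaf. The argument of Section 7.5 gives $n>L^k/3$, and the same limit in $p$ and $\beta$ gives $d^{\kappa-o(1)}$. ∎

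## Appendix B. Proof of Theorem 4

Run Section 7.1 with $\mu_0$ the Kiefer–Wolfowitz design. Then $\omega(X)=O(1)$, and every linear $f$ satisfies
$$\|f\|_\infty\le\sqrt d\,(\mu_0f^2)^{1/2}\le\sqrt d\,(\mu|f|^p)^{1/p}.$$

Let $V_\theta(s)$ be $f_\theta(s,\pi_I(s))$ for OPE and $\max_af_\theta(s,a)$ for BPI. For an instance $J$ with MDP $M$, put
$$B_J(x,\theta)=r_M(x)+\gamma\,\mathbb E_{s'\sim T_M(\cdot\mid x)}V_\theta(s').$$
On the unit ball, $V_\theta$ is bounded by one and is $1$-Lipschitz in $\theta$.

Draw $\widetilde O(d/\eta^2)$ samples at each pair in the support of $\omega$, and let $\widehat B$ be the empirical version of $B_I$. Hoeffding's inequality and a net of the unit ball give $|\widehat B-B_I|\le\eta$ at all queries and all $\|\theta\|_2\le1$, with probability above $1-\delta$. The algorithm picks any instance $J$ satisfying the same inequalities, with the correct target policy in the case of OPE.

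Then $|B_I-B_J|\le2\eta$ at the queries. For $f=Q_I-Q_J$ and a query $x$,
$$f(x)\le B_I(x,\theta_I)-B_I(x,\theta_J)+2\eta\le\gamma P_If(x)+2\eta.$$
Symmetrically, $f(x)\ge\gamma P_Jf(x)-2\eta$. By (1),
$$|f(x)|\le\gamma(\bar U|f|^p(x))^{1/p}+2\eta.$$
Minkowski's inequality in $L_p(\omega)$, together with (2), gives
$$\Big[(1-\varepsilon)^{1/p}-(1+\varepsilon)^{1/p}(1-2\varepsilon)\Big](\mu|f|^p)^{1/p}=O(\eta).$$
The bracket is a positive constant, so $\|f\|_\infty=O(\eta\sqrt d)$.

Take $\eta$ to be a small constant times $(1-\gamma)\epsilon/\sqrt d$. For OPE, return $Q_J$. For BPI, return $\pi_J$, which is greedy for $Q_J$ and hence loses at most $2\|f\|_\infty/(1-\gamma)$. There are $\widetilde O(d^{p/2})$ pairs with $\widetilde O(d^2/\epsilon^2)$ samples each. ∎
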